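# EF21 with Greedy Participation: The Trade-off Between Bits and Rounds in Deterministic Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error feedback makes greedy compressors such as Top-$k$ converge. However, its worst-case guarantees save no communication over uncompressed accelerated gradient descent, while independent random compressors save a factor of up to $\sqrt n$ with $n$ clients. We determine how much of this gap is inherent. For smooth strongly convex problems with condition number $\kappa$ in high dimension $d$, the optimal number of uplink bits for a deterministic method with $R\ge\widetilde\Omega(\sqrt\kappa)$ rounds is

$$\widetilde\Theta\Big(d\Big(n+\sqrt{n\kappa}+\frac{n\kappa}{R}\Big)\Big).$$

The upper bound is attained by a new method, EF21-GP, which selects the speaking clients greedily and works with any deterministic contractive compressor. The lower bound holds for every deterministic protocol, with arbitrary messages, unlimited local computation and a free downlink. Thus greedy compression can match the bit complexity of the best randomized methods, but it provably needs more rounds to do so.

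**Keywords:** distributed optimization, greedy compression, error feedback, communication complexity.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$

in which $f_i$ is known to client $i$ alone and a server coordinates the clients. Each $f_i$ is $L$-smooth and $\mu$-strongly convex, and $\kappa:=L/\mu$. A method for (1) spends two communication resources: the bits that the clients upload, and the rounds of interaction.

Compression is the standard way to save bits. Two families of operators $\mathcal C:\mathbb R^d\to\mathbb R^d$ dominate the literature. *Unbiased* compressors, such as Rand-$k$, satisfy

$$\mathbb E\,\mathcal C(x)=x,\qquad \mathbb E\|\mathcal C(x)-x\|^2\le\omega\|x\|^2 .$$

*Contractive* compressors, such as the greedy Top-$k$, may be deterministic, in which case the requirement is

$$\|\mathcal C(x)-x\|^2\le(1-\alpha)\|x\|^2\quad\text{for all }x.\tag{2}$$

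Contractive compressors are used together with error feedback (Seide et al., 2014). The EF21 mechanism of Richtárik et al. (2021) gave this technique a theory under standard assumptions. Fatkhullin et al. (2025) extended that theory to partial participation, momentum and four other settings.

In these results, shorter messages are offset by proportionally more rounds. Even with acceleration (He et al., 2023a), Top-$k$ is only guaranteed a total of $\widetilde O(nd\sqrt\kappa)$ bits, which is also the cost of not compressing. In contrast, ADIANA with independent unbiased compressors needs $\widetilde O(d(n+\sqrt{n\kappa}))$ bits (Li et al., 2020; He et al., 2023b). Theory therefore favors random compression while practice favors greedy compression, a mismatch pointed out by Fatkhullin et al. (2023). Gains for Top-$k$ have been proved under feature sparsity (Richtárik et al., 2023), and particular error feedback methods now have tight analyses (Berg Thomsen et al., 2026). Neither line of work identifies the limits of deterministic compression in general.

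Published lower bounds do not identify them either. Those that capture $\kappa$ restrict the algorithm or the oracle (Arjevani and Shamir, 2015; Woodworth and Srebro, 2016; He et al., 2023a). Those that count the bits of arbitrary protocols show no polynomial dependence on $\kappa$ (Tsitsiklis and Luo, 1987; Alistarh and Korhonen, 2020; Ghadiri et al., 2024).

## 2 Contributions

We characterize, up to logarithmic factors, the combinations of bits and rounds that deterministic methods can achieve in high dimension. Table 1 compares our bounds with earlier ones.

**Table 1.** Worst-case complexity of solving (1). Constants and logarithmic factors are omitted, and a transmitted coordinate counts as $\widetilde O(1)$ bits. Here $\alpha=k/d$, $p$ is the participation probability, and $b$ is the number of clients selected per iteration.

| Method | Citation | Deterministic | Rounds | Total uplink bits |
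|---|---|---|---|---|
| Accelerated GD | classical | yes | $\sqrt\kappa$ | $nd\sqrt\kappa$ |
| EF21, Top-$k$ | Richtárik et al. (2021) | yes | $\kappa/\alpha$ | $nd\kappa$ |
| EF21-PP, Top-$k$ | Fatkhullin et al. (2025) | no | $\kappa/(p\alpha)$ | $nd\kappa$ |
| NEOLITHIC, Top-$k$ | He et al. (2023a) | yes | $\sqrt\kappa/\alpha$ | $nd\sqrt\kappa$ |
| ADIANA, tuned Rand-$k$ | He et al. (2023b) | no | $\sqrt\kappa$ | $d(n+\sqrt{n\kappa})$ |
| **EF21-GP** | this work | yes | $n/b+\sqrt{n\kappa/b}$ | $d(n+\sqrt{nb\kappa})$ |
| **Lower bound** | this work | yes | any $R$ | $d(n+\sqrt{n\kappa}+n\kappa/R)$ |

⋄ **Greedy participation.** In EF21-GP every client reports one short score, and the $b$ clients with the highest scores upload. With $b=1$, the method improves on uncompressed accelerated gradient descent by a factor of order $\min\{\sqrt n,\sqrt\kappa\}$, up to logarithms. It uses no randomness and assumes neither sparsity nor similarity of the data.

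⋄ **A matching trade-off for all deterministic protocols.** Every deterministic protocol satisfies

$$\text{bits}\times\text{rounds}=\Omega(nd\kappa).$$

There is no span assumption and no restriction on how messages are encoded. As $b$ varies, EF21-GP matches the lower bound along the whole trade-off curve.

⋄ **The value of randomness.** At the round complexity of ADIANA, deterministic methods need a factor $\widetilde\Omega(\min\{\sqrt n,\sqrt\kappa\})$ more bits. At its bit complexity, they need the same factor more rounds.

Section 4 presents the method and Section 5 states the results. Complete proofs are in the appendices.

## 3 Notations

We write $[n]=\{1,\dots,n\}$ and $(s)_+=\max\{s,0\}$. All norms are Euclidean. For a tuple $y=(y_1,\dots,y_n)$ of vectors, $\bar y$ is its average. The convex conjugate of $h$ is $h^*$, and $x^\star$ is the solution of (1). The letters $c$ and $C$ denote positive universal constants. A tilde over $O$, $\Omega$ or $\Theta$ hides logarithmic factors.

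## 4 Method: EF21 with Greedy Participation

Put $h_i:=f_i-\frac\mu2\|\cdot\|^2$. Client $i$ keeps a dual vector $z_i$, which estimates $\nabla h_i(x^\star)$. The server and the client share an approximate copy $g_i$ of $z_i$. The method uses error feedback in two places.

⋄ **Error feedback for compression.** The routine $\mathrm{Sync}(i)$ repeats the EF21 update

$$g_i\leftarrow g_i+\mathcal C(z_i-g_i)$$

$K$ times for the current $z_i$, and uploads the $K$ compressed vectors in one message. Repeated compression of this kind is also used in NEOLITHIC.

⋄ **Error feedback for participation.** In each iteration client $i$ proposes a step $\Delta_i$. If clients were sampled with probability $p=b/n$, its vector would move by $p\Delta_i$ on average. A memory $e_i$ accumulates the difference between this average and the actual movement, and it enters the client's score.

> **Algorithm 1: EF21-GP**
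>
> **Input:** $b\in[n]$, accuracy $\varepsilon$, and a bound $G\ge\max_i\|\nabla f_i(0)\|$.
>
> **Parameters:** $p=\frac bn$, $A=\big\lceil\max\{\frac1p,\sqrt{6\kappa/p}\}\big\rceil$, $\beta=\frac2{\mu A}$, $T=11A$, $K=\big\lceil\frac2\alpha\ln(792A^3b)\big\rceil$.
>
> **Initialize** $z_i^0=\nabla f_i(0)$, $g_i=0$ and $\delta=G^2/(2\mu)$. Repeat steps 1–3 for $\lceil\log_2(2/\varepsilon)\rceil$ epochs.
>
> 1. Every client runs $\mathrm{Sync}$ and sets $e_i^0=0$.
> 2. For $t=0,\dots,T-1$:
>    - The server sets $g^t=\frac1n\sum_ig_i$ and broadcasts
>      $$x^t=-\frac{(A-\frac1p)g^0+\sum_{s\le t}g^s+\frac1pg^t}{\mu(A+t+1)}.$$
>    - With $\ell_i(z)=h_i^*(z)-\langle x^t,z\rangle$, every client computes
>      $$\hat z_i=\arg\min_z\Big\{\ell_i(z)+\tfrac\beta2\|z-z_i^t\|^2\Big\},\qquad\Delta_i=\hat z_i-z_i^t,$$
>      $$\sigma_i=\ell_i(z_i^t)-\ell_i(\hat z_i)-\beta\Big\langle\Delta_i,\ z_i^t-z_i^0-\tfrac12e_i^t+(1-\tfrac p2)\Delta_i\Big\rangle,$$
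>      and uploads $\sigma_i$ rounded to the nearest multiple of $\delta/22$.
>    - The server selects the set $S_t$ of the $b$ largest rounded scores, breaking ties by index.
>    - Every client sets $z_i^{t+1}=z_i^t+\mathbf 1_{i\in S_t}\Delta_i$ and $e_i^{t+1}=e_i^t+(p-\mathbf 1_{i\in S_t})\Delta_i$. The clients in $S_t$ run $\mathrm{Sync}$.
> 3. Every client replaces $z_i^0$ by $\frac1{A+T}\big[(A-\frac1p)z_i^0+\sum_{s<T}z_i^s+\frac1pz_i^T\big]$. Set $\delta\leftarrow\delta/4$.
>
> **Output:** every client runs $\mathrm{Sync}$, and the server returns $\hat x=-\frac1{\mu n}\sum_ig_i$.

The local step is proximal: $\hat z_i=\nabla h_i(\operatorname{prox}_{\beta h_i}(x^t+\beta z_i^t))$.

## 5 Theoretical Results

### 5.1 Assumptions

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and satisfies $\|\nabla f_i(0)\|\le G$. The constants are known, and $\kappa\ge2$.

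This implies $\|x^\star\|\le G/\mu$. We call $\hat x$ an *$\varepsilon$-solution* if $\|\hat x-x^\star\|\le\varepsilon G/\mu$.

**Definition 1 (Deterministic protocol).** A protocol runs for at most $R$ rounds. In each round, the transcript of the earlier rounds determines how many bits each client sends, possibly zero. The message of client $i$ is an arbitrary function of $f_i$ and that transcript. All messages then become public at no cost. The output is a function of the final transcript. The *cost* is the largest total number of bits sent on any input satisfying Assumption 1.

Clients that choose their own message lengths, as in lazy aggregation (Chen et al., 2018), can announce those lengths first. This doubles the rounds and adds $O(nR\log B)$ bits to a protocol of cost $B$.

### 5.2 Main results

The following corollary combines Theorems 1 and 2 in the appendices.

**Corollary 1.** *Let $n\ge3$, $\varepsilon\le1/(2\kappa)$ and $d\ge Cn^3\kappa^{15}$. Let $\mathsf B(R)$ be the least cost of a deterministic $R$-round protocol that returns an $\varepsilon$-solution on every input satisfying Assumption 1. For every $R\ge1$,*

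$$\mathsf B(R)\ \ge\ c\,d\Big(n+\sqrt{n\kappa}+\frac{n\kappa}R\Big).$$

*For every $R\ge C\sqrt\kappa\log\frac1\varepsilon$, EF21-GP with a suitable $b$ gives*

$$\mathsf B(R)\ \le\ C\,d\Big(n+\sqrt{n\kappa}+\frac{n\kappa\log\frac1\varepsilon}R\Big)\log\frac1\varepsilon\,\log(n\kappa).$$

**Discussion and relation to earlier work.**

- ADIANA takes $\widetilde O(\omega+(1+\omega/\sqrt n)\sqrt\kappa)$ rounds (He et al., 2023b). Rand-$k$ with $\omega\approx\min\{\sqrt n,\sqrt\kappa\}$ gives its row in Table 1. By Corollary 1, a deterministic method with that many rounds needs $\widetilde\Omega(nd\sqrt\kappa)$ bits. With that many bits, it needs $\widetilde\Omega(\min\{\kappa,\sqrt{n\kappa}\})$ rounds.

- Unequal message lengths are essential to the saving. Theorem 2 also shows that the cost is $\Omega(nd\sqrt\kappa)$ if all clients send equally long messages in each round. This is why EF21-GP is greedy across clients.

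- Woodworth and Srebro (2016) show that deterministic finite-sum methods need $\Omega(n\sqrt\kappa)$ oracle calls. EF21-GP is consistent with this, since all its clients compute in every iteration. Our lower bound borrows their idea of assigning each link of a chain to the components that have not yet been queried.

- With uniformly random $S_t$ and exact communication, EF21-GP is a restarted accelerated dual coordinate method of the type developed by Fercoq and Richtárik (2015) and Lin, Lu and Xiao (2015). Our selection rule applies the method of conditional expectations (Raghavan, 1988). The new ingredient is the memory $e_i$, which makes the rule computable. The accelerated semi-greedy method of Lu et al. (2018) retains a random step. Combining a greedy dual solver with Catalyst (Lin, Mairal and Harchaoui, 2015) is another natural route to an upper bound, with extra logarithms.

- The bounds match only up to logarithmic factors. In particular, the lower bound does not grow with $\log(1/\varepsilon)$. It also needs a large dimension, and we have not optimized that threshold. The upper bound uses exact local proximal steps and conjugate values, and it does not charge for the downlink.

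### 5.3 Proof sketches

**Greedy participation.** The analysis of a randomized coordinate method tracks $\|z_i-y_i^\star\|^2$, where $y^\star$ is the dual solution. The effect of selecting client $i$ therefore depends on the unknown $y_i^\star$. We add a second quadratic, involving $e_i$, whose dependence on $y_i^\star$ cancels this one. Up to rounding errors, the resulting Lyapunov function satisfies

$$\Psi^{t+1}-\Psi^t\le\frac1n\sum_{i=1}^n\sigma_i-\frac1b\sum_{i\in S_t}\sigma_i .$$

The right-hand side is nonpositive for the greedy choice. See Appendix A.

**Lower bound.** An adversary builds a chain of hidden directions $u_0,u_1,\dots,u_k$ while the protocol runs. In stage $t$, many clients hold a link from $u_{t-1}$ to an undecided direction. When some of them are about to send $\Omega(d)$ bits, the adversary ends all their links at one common leaf. It extends the chain only when half of the stage's clients have reached this point.

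Each stage thus costs $\Omega(nd)$ bits, while each round adds at most one vertex. If the resulting tree has $N$ vertices, following it costs about $\mu N$ in objective value, whereas ignoring its last direction costs about $L/k$. The protocol therefore fails unless $Nk=\Omega(\kappa)$. To handle arbitrary messages, we combine a theorem of Frankl and Rödl (1987) with the density restoration technique of Göös et al. (2016, 2017), which Mao et al. (2024) applied to pointer chasing. See Appendix B.

## Conclusion

For smooth strongly convex problems in high dimension, deterministic compression can match the bit savings of random compression, and Corollary 1 gives the number of rounds this requires. It remains open to close the logarithmic gaps and to determine the trade-off in moderate dimension. We have not evaluated EF21-GP empirically.

---

## Appendix A. Greedy Participation

Each $h_i$ is convex and $L$-smooth, so $h_i^*$ is $1/L$-strongly convex. Let $y_i^\star=\nabla h_i(x^\star)$. Then $\bar y^\star=-\mu x^\star$ and $x^\star\in\partial h_i^*(y_i^\star)$. Define

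$$D_i(z)=h_i^*(z)-h_i^*(y_i^\star)-\langle x^\star,z-y_i^\star\rangle\ \ge\ \frac{\|z-y_i^\star\|^2}{2L},\tag{3}$$

$$D(y)=\frac1n\sum_iD_i(y_i),\qquad Q(y)=\frac{\|\bar y-\bar y^\star\|^2}{2\mu},\qquad\mathcal G(y)=D(y)+Q(y).$$

Within one epoch, put $A_t=A+t$, $r_i=y_i^\star-z_i^0$, and

$$y^t=\frac{(A-\frac1p)z^0+\sum_{s<t}z^s+\frac1pz^t}{A_t},\qquad w^t=\frac{A_ty^t+z^t}{A_{t+1}},\qquad\tilde x^t=-\frac{\bar w^t}\mu .$$

Since $A\ge1/p$, both $y^t$ and $w^t$ are convex combinations of $z^0,\dots,z^t$. The point $\tilde x^t$ is what the server would broadcast if its copies were exact. Our Lyapunov function is $\Psi^t=\Phi^t+\frac\beta b\sum_iV_i^t$, where

$$\Phi^t=(A-\tfrac1p)D(z^0)+\sum_{s<t}D(z^s)+\tfrac1pD(z^t)+A_tQ(y^t),$$

$$V_i^t=\tfrac12\|z_i^t-y_i^\star\|^2+\tfrac14\|e_i^t-2r_i\|^2 .$$

All terms are nonnegative, and $\Phi^t\ge A_t\mathcal G(y^t)$ by convexity of $D$.

**Lemma 1.** *For any $S_t$ of size $b$, with $\Delta_S=\frac1b\sum_{i\in S_t}\Delta_i$,*

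$$\Psi^{t+1}-\Psi^t\le\frac1n\sum_i\sigma_i-\frac1b\sum_{i\in S_t}\sigma_i+E^t,\qquad E^t:=\langle x^t-\tilde x^t,\ \bar z^t-\bar y^\star+\Delta_S\rangle .$$

**Proof.** We have $\bar y^{t+1}=\bar w^t+\Delta_S/A_{t+1}$ and $(\bar w^t-\bar y^\star)/\mu=x^\star-\tilde x^t$. Expanding the square and using $1/(2\mu A_{t+1})\le\beta/4$ gives

$$A_{t+1}Q(y^{t+1})\le A_{t+1}Q(w^t)+\langle x^\star-\tilde x^t,\Delta_S\rangle+\frac\beta{4b}\sum_{i\in S_t}\|\Delta_i\|^2 .$$

Apply the gradient inequality for $Q$ at $w^t$ to the points $y^t$ and $y^\star$, with weights $A_t$ and $1$. This yields

$$A_{t+1}Q(w^t)\le A_tQ(y^t)+\langle x^\star-\tilde x^t,\bar z^t-\bar y^\star\rangle .$$

The remaining terms of $\Phi^t$ increase by $D(z^t)+\frac1b\sum_{i\in S_t}[D_i(\hat z_i)-D_i(z_i^t)]$. Moreover,

$$\ell_i(z)-\ell_i(y_i^\star)=D_i(z)+\langle x^\star-x^t,z-y_i^\star\rangle .\tag{4}$$

Writing $\Gamma_i=\ell_i(z_i^t)-\ell_i(\hat z_i)$, we obtain

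$$\Phi^{t+1}-\Phi^t\le\frac1n\sum_i\big[\ell_i(z_i^t)-\ell_i(y_i^\star)\big]+\frac1b\sum_{i\in S_t}\Big[\frac\beta4\|\Delta_i\|^2-\Gamma_i\Big]+E^t .\tag{5}$$

Let $v_i=z_i^t-z_i^0$. Since $-\beta\Delta_i\in\partial\ell_i(\hat z_i)$,

$$\ell_i(z_i^t)-\ell_i(y_i^\star)\le\Gamma_i+\beta\langle\Delta_i,r_i-v_i-\Delta_i\rangle .\tag{6}$$

A direct expansion gives

$$V_i^{t+1}-V_i^t=p\Big\langle\Delta_i,\tfrac12e_i^t-r_i+\tfrac p4\Delta_i\Big\rangle+\mathbf 1_{i\in S_t}\Big\langle\Delta_i,v_i-\tfrac12e_i^t+\big(\tfrac34-\tfrac p2\big)\Delta_i\Big\rangle .\tag{7}$$

Substitute (6) into (5), and add (7) summed over $i$ with weight $\beta/b$. Because $p/b=1/n$, the vectors $r_i$ cancel. The terms summed over $S_t$ equal $-\frac1b\sum_{i\in S_t}\sigma_i$. The terms summed over all clients equal $\frac1n\sum_i(\sigma_i-\frac{\beta p}4\|\Delta_i\|^2)$. ∎

For the current value of $\delta$, define

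$$\Lambda=A\sqrt{3b\mu\delta},\qquad\tau=\frac{\Lambda}{198A^3b}.$$

By (2) and the choice of $K$, the routine $\mathrm{Sync}$ has the following property:

$$\|z_i-g_i\|\le4\Lambda\ \text{ before the call}\quad\Longrightarrow\quad\|z_i-g_i\|\le\tau\ \text{ after it.}\tag{8}$$

We use no other property of $\mathrm{Sync}$. To count bits, we implement (8) by sending the point nearest to $z_i-g_i$ in a fixed $\tau$-net of the ball of radius $4\Lambda$. By Lemma 8(a), this takes $O(d\log(n\kappa))$ bits.

**Lemma 2.** *Suppose $\mathcal G(z^0)\le\delta$. Then $\|r_i\|\le\Lambda$ for all $i$. If also $\|g_i-z_i^0\|\le\tau$ for all $i$ after step 1, then throughout the epoch*

$$\|z_i^t-y_i^\star\|\le\Lambda,\qquad\|g_i-z_i^t\|\le\tau,\qquad|\sigma_i|\le63A^3b\delta,$$

*where the second bound refers to the state after synchronization. Moreover, $\mathcal G(y^T)\le\delta/4$.*

**Proof.** By (3), $\sum_i\|r_i\|^2\le2Ln\delta$. Hence

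$$\Psi^0=A\,\mathcal G(z^0)+\frac{3\beta}{2b}\sum_i\|r_i\|^2\le\Big(A+\frac{6\kappa}{pA}\Big)\delta\le2A\delta .$$

Whenever $\Psi^s\le3A\delta$, nonnegativity of its terms gives

$$\|z_i^s-y_i^\star\|\le\Lambda,\qquad\|e_i^s-2r_i\|\le2\Lambda,\qquad D_i(z_i^s)\le3Ab\delta .\tag{9}$$

In particular, $\|r_i\|\le\Lambda$.

We prove by induction that $\Psi^t\le2A\delta+t\delta/11$ and that the copies are $\tau$-accurate. Assume both statements up to time $t<T$, so that (9) holds for all $s\le t$. Then $\|x^t-\tilde x^t\|\le\tau/\mu$ and $\|x^t-x^\star\|\le2\Lambda/\mu$.

The proximal map of $h_i^*/\beta$ is nonexpansive. It sends $z_i^t+x^t/\beta$ to $\hat z_i$ and $y_i^\star+x^\star/\beta$ to $y_i^\star$. Therefore $\|\hat z_i-y_i^\star\|\le(1+A)\Lambda$. Since $A\ge2$, we get $\|\Delta_i\|\le2A\Lambda$, and so

$$|E^t|\le3A\Lambda\tau/\mu=\delta/22 .$$

The mean of the $b$ largest rounded scores is at least the mean of all rounded scores. The two score terms in Lemma 1 thus contribute at most $\delta/22$, which gives $\Psi^{t+1}\le\Psi^t+\delta/11$. Now (9) holds at time $t+1$. Hence $\|z_i^{t+1}-g_i\|\le2\Lambda+\tau$ before synchronization, and (8) completes the induction.

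By (4) and (9), $0\le\Gamma_i\le3Ab\delta+4A\Lambda^2/\mu$. Since $\|v_i\|\le2\Lambda$ and $\|e_i^t\|\le4\Lambda$, the other part of $\sigma_i$ has absolute value at most $16A\Lambda^2/\mu$. This proves the bound on the scores. Finally, $\mathcal G(y^T)\le\Psi^T/(12A)\le\delta/4$. ∎

**Theorem 1.** *Let Assumption 1 hold, let $b\in[n]$ and $\varepsilon\le1/2$, and let $\mathcal C$ satisfy (2). Then EF21-GP returns an $\varepsilon$-solution after*

$$O\Big(\Big(\frac nb+\sqrt{\frac{n\kappa}b}\Big)\log\frac1\varepsilon\Big)\ \text{rounds}\quad\text{and}\quad O\Big(\big(n+\sqrt{nb\kappa}\big)\log\frac1\varepsilon\Big)\ \text{calls to Sync}.$$

*Each call sends $O(\alpha^{-1}\log(n\kappa))$ compressed vectors. With the net implementation of Sync, the total number of bits, including scores, is*

$$O\Big(\Big(d+\frac nb\Big)\big(n+\sqrt{nb\kappa}\big)\log(n\kappa)\log\frac1\varepsilon\Big).$$

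**Proof.** Expanding the definition gives

$$\mathcal G(y)=\frac1n\sum_i\big[h_i^*(y_i)-h_i^*(y_i^\star)\big]+\frac{\|\bar y\|^2-\|\bar y^\star\|^2}{2\mu}.$$

The initial vector $z_i^0=\nabla h_i(0)$ minimizes $h_i^*$, so $\mathcal G(z^0)\le G^2/(2\mu)=\delta$. Also $\|z_i^0\|\le G\le\Lambda$, so (8) applies to the first synchronization.

By Lemma 2, each restart preserves $\mathcal G(z^0)\le\delta$. A restart halves $\Lambda$ and $\tau$. In terms of their new values, the old copy is within $2\Lambda+2\tau$ of $y_i^\star$, and the new $z_i^0$ is within $\Lambda$ of $y_i^\star$. Thus (8) applies again. For the final value of $\delta$,

$$\|\hat x-x^\star\|\le\sqrt{2\delta/\mu}+\tau/\mu\le2\sqrt{2\delta/\mu}\le\varepsilon G/\mu .$$

An epoch uses $2T+1$ rounds, $n+bT$ calls to Sync, and $nT$ scores. By Lemma 2, each score fits in $O(\log(n\kappa))$ bits. ∎

## Appendix B. Lower Bound

Replacing $f_i$ by $s^2f_i(\cdot/s)$, we may assume $G=L$. We also assume $8\mid d$, since leaving up to seven coordinates unused changes only the constants.

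Let $\Omega$ be the set of vectors in $\{\pm d^{-1/2}\}^d$ with exactly $d/2$ positive entries, and let $\gamma$ be the uniform distribution on $\Omega$. With $c_0$ from Lemma 7, put

$$\eta=\kappa^{-2},\qquad\theta=c_0\eta^2/100,\qquad m=2\lceil5n\kappa/\theta\rceil .$$

Then $m=O(n\kappa^5)$ and $\theta\ge1/m$. The assumption $d\ge Cn^3\kappa^{15}$, with $C$ large enough, ensures

$$m^2\le\theta d,\qquad 8nm^2\le2^{\theta d},\qquad2(d+1)\le2^{\theta d},\qquad4m^2(d+1)\le e^{d/(2m^2)} .\tag{10}$$

Call two unit vectors *nearly orthogonal* if their inner product lies in $[-\eta,\eta]$. By Lemma 8(b) and (10), every unit vector $v$ satisfies

$$\gamma\{a:|\langle a,v\rangle|>\eta\}\le2^{-10\theta d}.\tag{11}$$

### B.1 The hard functions

A *table* is a tuple $X=(X_1,\dots,X_m)\in\Omega^m$ whose distinct rows have inner products in $[-1/m,1/m]$. By Lemma 8(b) and (10), at least half of all tuples are tables. The Gram matrix of a table has norm at most $2$.

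Form two *teams* of $n'=\lfloor n/3\rfloor\ge n/5$ clients each, and call their clients *members*. The remaining clients, at least $n/3$ of them, are *guards*. All guards hold the same table $U$, while each member holds its own table.

Set $f_i(x)=\frac\mu2\|x\|^2+(L-\mu)\phi_i(x)$. For a guard,

$$\phi_i(x)=\tfrac12\operatorname{dist}^2(x,\mathcal K),\qquad\mathcal K=\Big\{\sum_l\xi_lU_l:\ \xi_1=1,\ \|\xi\|_1\le\kappa\Big\}.$$

For a member with table $X$,

$$\phi_i(x)=\frac18\sum_{j=1}^{m/2}\Big(\langle X_{2j-1}-X_{2j},x\rangle-\frac2\kappa\Big)_+^2 .$$

The Gram bound gives

$$\sum_j\langle X_{2j-1}-X_{2j},x\rangle^2\le4\|x\|^2 .\tag{12}$$

Thus every $\phi_i$ is convex and $1$-smooth, and $\|\nabla\phi_i(0)\|\le1$. Assumption 1 holds for every choice of tables.

Consider a tree whose vertices are rows of $U$ and whose root is $U_1$. The tables *realize* this tree if every pair $(a,a')=(X_{2j-1},X_{2j})$ of every member has one of two forms:

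- Both $a$ and $a'$ are nearly orthogonal to all rows of $U$.
- The pair is a *link* for an edge from a parent $u$ to a child $u'$. This means that $\langle a,u\rangle=\langle a',u'\rangle=\frac12$, and all other inner products of $a$ or $a'$ with rows of $U$ lie in $[-\eta,\eta]$.

**Lemma 3.** *Suppose the tables realize a tree with $N$ vertices. Suppose it contains a path $u_0=U_1,u_1,\dots,u_k$, with $k\ge1$, such that at least $n/10$ members hold a link for each edge of the path. If $Nk\le\kappa/10^6$, then $\langle u_k,x^\star\rangle\ge0.9$.*

**Proof.** Let $x^\circ$ be the sum of the vertices. Then $x^\circ\in\mathcal K$ and $\|x^\circ\|^2\le2N$. Every pair satisfies $\langle a-a',x^\circ\rangle\le2N\eta\le2/\kappa$. Thus all $\phi_i$ vanish at $x^\circ$, and $f(x^\star)\le\mu N$. It follows that

$$\frac1n\sum_i\phi_i(x^\star)\le\frac{2N}\kappa .$$

Let $\pi=\sum_l\xi_lU_l$ be the projection of $x^\star$ onto $\mathcal K$, with coefficients as in the definition of $\mathcal K$. The guards' terms give $\|x^\star-\pi\|^2\le12N/\kappa$. By (12), each member satisfies $\phi_i(\pi)\le2\phi_i(x^\star)+\|x^\star-\pi\|^2$. Hence

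$$\frac1n\sum_{\text{members }i}\phi_i(\pi)\le\frac{16N}\kappa .$$

Let $\zeta_t$ be the coefficient of $u_t$ in $\pi$, so $\zeta_0=1$. A link for $(u_{t-1},u_t)$ satisfies $\langle a-a',\pi\rangle\ge\frac12(\zeta_{t-1}-\zeta_t)-2/\kappa$. Keeping only these links in the last display gives

$$\frac1{320}\sum_{t=1}^k\Big(\zeta_{t-1}-\zeta_t-\frac8\kappa\Big)_+^2\le\frac{16N}\kappa .$$

By the Cauchy–Schwarz inequality, $1-\zeta_k\le8k/\kappa+\sqrt{5120Nk/\kappa}\le0.08$. Finally,

$$\langle u_k,x^\star\rangle\ge\zeta_k-\kappa/m-\|x^\star-\pi\|\ge0.9.\qquad∎$$

### B.2 Sets of tables

A *state* is a nonempty set $\mathcal X$ of tables together with a set $J\subseteq[m]$ of *free* rows. All tables in $\mathcal X$ agree on the other rows, which are called *fixed*. Probabilities over $\mathcal X$ are uniform. For $I\subseteq J$ and $X\in\mathcal X$, let

$$\rho_I(X)=|\Omega|^{|I|}\Pr_{X'\in\mathcal X}(X'_I=X_I).$$

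For every $s>0$ we have $\Pr(\rho_I(X)<s)\le s$. Define the *deficiency* and the *excess* of the state by

$$\operatorname{def}=\log_2\frac{|\Omega|^{|J|}}{|\mathcal X|}\ge0,\qquad\operatorname{exc}=\max_{I,X}\big(\log_2\rho_I(X)-\theta d|I|\big)\ge0 .$$

We use three operations.

- *Shrinking* $\mathcal X$ to a subset of relative size at least $2^{-s}$ raises both quantities by at most $s$.
- *Fixing* the rows in $I$ at their values in $X$ changes the deficiency by $-\log_2\rho_I(X)$. The new ratios are $\rho_{I\cup I'}/\rho_I(X)$, so the excess rises by at most $\theta d|I|-\log_2\rho_I(X)$.
- *Restoring* means fixing a pair $(I,X)$ that attains the excess. By maximality, the new excess is zero. The deficiency falls by at least $\theta d|I|$.

Call a state *spread* if $\rho_{\{j\}}(X)\le2^{4\theta d}$ for all free $j$ and all $X\in\mathcal X$.

**Lemma 4.** *Fix at most $m$ unit vectors. In a spread state, with probability at least $1-\frac1{8n}$, all free rows are nearly orthogonal to all these vectors.*

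**Proof.** By (11) and a union bound, the failure probability is at most $m^22^{-6\theta d}$. Apply (10). ∎

The next lemma correlates one row with a new direction without correlating any other row with it.

**Lemma 5 (Attachment).** *Consider a state with $\operatorname{exc}\le c_0d/4$ and a free row $j$. For all $u\in\Omega$ outside a set of $\gamma$-measure at most $2^{-2\theta d}$, there is a state $\mathcal X'\subseteq\mathcal X$, with free rows $J\setminus(I\cup\{j\})$ for some $I\subseteq J\setminus\{j\}$, such that:*

1. *Every $X\in\mathcal X'$ has $\langle X_j,u\rangle=\frac12$, and all its other rows are nearly orthogonal to $u$.*
2. *The deficiency rises by at most $m+3-\theta d|I|$.*
3. *If the original excess is zero, then $I=\emptyset$ and the new excess is at most $2\theta d$.*

**Proof.** For each $X$, let $I(X)\subseteq J\setminus\{j\}$ maximize $\rho_{I\cup\{j\}}(X)\,2^{-3\theta d|I|}$. At least half of the tables satisfy $\rho_{\{j\}}(X)\ge\frac12$. Among them, keep those with the most common value $I$ of $I(X)$. They form a set $\mathcal Y$ of relative size at least $2^{-m}$.

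For $X\in\mathcal Y$, comparison with the empty set gives

$$\tfrac12\,2^{3\theta d|I|}\le\rho_{I\cup\{j\}}(X)\le2^{\operatorname{exc}+\theta d(|I|+1)} .\tag{13}$$

Thus $2\theta d|I|\le\operatorname{exc}+\theta d+1$. Substituting back gives $\rho_{I\cup\{j\}}(X)\le2^{c_0d/2}$. If $\operatorname{exc}=0$, the same inequality forces $I=\emptyset$.

Partition $\mathcal X$ into cells according to the value of $(X_j,X_I)$. Call a nonempty cell *good* if at least a $2^{-m-1}$ fraction of it lies in $\mathcal Y$. The good cells have total probability at least $2^{-m-1}$. Each of them has probability at most $2^{c_0d/2}|\Omega|^{-|I|-1}$. They therefore make up at least a $2^{-m-1-c_0d/2}\ge2^{-c_0d}$ fraction of all possible values of $(X_j,X_I)$. By averaging, there is $Z\in\Omega^I$ such that

$$P=\{a\in\Omega:\text{the cell }(a,Z)\text{ is good}\}$$

has $\gamma(P)\ge2^{-c_0d}$.

Require that $\langle a,u\rangle=\frac12$ for some $a\in P$. Require also that $u$ be nearly orthogonal to the rows of $Z$ and to the previously fixed rows. By Lemma 7 and (11), this excludes measure at most $2^{-c_0d}+m2^{-10\theta d}\le2^{-2\theta d}$.

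For such $u$ and $a$, fix the cell $(a,Z)$ and shrink it to its intersection with $\mathcal Y$. For a table $X$ in this intersection and a remaining free row $l$, maximality of $I$ gives

$$\rho_{I\cup\{j,l\}}(X)\le2^{3\theta d}\rho_{I\cup\{j\}}(X)$$

in the original state. Each single-row ratio in the new state is therefore at most $2^{3\theta d+m+1}$, so this state is spread. By Lemma 4, at least half of its tables have all free rows nearly orthogonal to $u$. Let $\mathcal X'$ consist of those tables.

Claim 1 holds by construction. The two shrinkings cost at most $m+2$, so claim 2 follows from (13). If the original excess is zero, the new excess is at most $\theta d+m+3\le2\theta d$. ∎

When we apply Lemma 5, we say that row $j$ is *attached* to $u$.

### B.3 The adversary

**Lemma 6.** *Consider an $R$-round protocol of cost $B\le nd\kappa$. There are tables that realize a tree with $N$ vertices and a path $u_0=U_1,\dots,u_k$, $k\ge1$, with the following properties. At least $n/10$ members hold a link for each edge of the path. The output $\hat x$ on these tables satisfies $|\langle u_k,\hat x\rangle|\le\eta\|\hat x\|$. Moreover,*

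$$k\le1+\frac{80B}{c_0nd},\qquad N\le2+\min\Big\{R,\frac{8B}{c_0d}\Big\}.$$

*If all clients send equally long messages in each round, then $N=k+1$.*

**Proof.** Treat the guards as one party, called the guard, whose message is the concatenation of theirs. Keep one state for the guard and one for each member. Initially every state consists of all tables, with all rows free. Its deficiency is at most $1$ and its excess is zero.

We maintain two invariants.

- **(I1)** Every table in a party's state produces the messages chosen so far for that party.
- **(I2)** Every fixed guard row is nearly orthogonal to every row of every table in a member's state, except for the rows attached to it.

To choose a message of $s$ bits, we take the most common message in the sender's state and shrink that state accordingly. This costs at most $s$ and preserves (I1). We also use two procedures.

*Cleaning the guard.* Suppose the guard's state is spread. Call one of its tables $U$ *safe* if, for each member, at least half of that member's tables have all rows nearly orthogonal to all free rows of $U$. By Lemma 4, Markov's inequality and a union bound over members, at least half of the guard's tables are safe.

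Shrink to the safe tables. If a guard message is to be chosen, choose it now. Then restore the guard's state. If this fixes any rows, take any remaining $U$ and shrink each member's state to the tables witnessing that $U$ is safe. This preserves (I2) and leaves the guard with excess zero. Each member loses at most one bit, and only when a guard row becomes fixed.

*Creating a vertex.* Suppose the guard has excess zero and a free row $l$. Suppose some members, each with excess at most $c_0d/4$, have one free row designated for attachment. Optionally, a unit vector $v$ is given. Draw $u$ from the distribution of the guard's row $l$, whose density with respect to $\gamma$ is at most $2^{\theta d}$. Consider four requirements.

| Requirement | Failure probability |
|---|---|
| The guard's ratio $\rho_{\{l\}}$ at $u$ is at least $1/8$ | at most $1/8$ |
| Lemma 5 applies to $u$ for every designated row | at most $n2^{-\theta d}\le1/8$ |
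| For each other member, at least half of its tables have all rows nearly orthogonal to $u$ | at most $1/4$ |
| $u$ is nearly orthogonal to $v$ | at most $1/8$ |

The last two estimates follow from Lemma 4, with Markov's inequality for the third. Some $u$ therefore meets all four requirements.

Fix the guard's row $l$ at $u$, attach the designated rows, and shrink the other members' states as in the third requirement. Now (I2) holds for $u$. The guard's excess is at most $\theta d+3$, so its state is spread. Finish by cleaning the guard.

*The schedule.* The two teams take turns being *active*, for one stage at a time. To *open* stage $t$, restore the state of every member of the team that becomes active. Each such member picks a pair $(X_{2j-1},X_{2j})$ with both rows free. The first row is attached to $u_{t-1}$ when that vertex is created. By Lemma 5(3), the second row stays free. We call this row and its owner *pending* until the row is attached. A pending member's state is never restored.

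Before round 1, create $u_0$ from guard row 1 and open stage 1. In each round, the message lengths are already determined. The messages depend only on the inputs and on earlier rounds, so we may choose them in any order. We proceed as follows.

1. Choose the messages of the inactive team. If the guard speaks, choose its message through the cleaning procedure.
2. Call a pending member *due* if the bits it has sent since the stage opened, including its coming message, exceed $c_0d/8$. If some member is due, create one vertex:
   - If more than $n'/2$ pending members are not due, the vertex is a leaf with parent $u_{t-1}$. Attach to it the pending rows of the due members.
   - Otherwise, the vertex is $u_t$, with parent $u_{t-1}$. Attach all pending rows to it, and open stage $t+1$ in the same creation.
3. Choose the messages of the team that was active at the start of the round.

When the protocol stops, in some stage $k$, its output $\hat x$ is determined. Create a last vertex $u_k$ with parent $u_{k-1}$ and attach all pending rows to it, taking $v=\hat x/\|\hat x\|$ if $\hat x\ne0$. Then choose a safe guard table and a witnessing table for each member.

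By (I1), these tables produce the constructed transcript. By (I2) and safety, they realize the constructed tree. More than $n'/2\ge n/10$ members remain pending until their stage ends, so each path edge has the required number of links.

*Counting.* Each time a member becomes due, charge it the more than $c_0d/8$ bits that made it due. No bit is charged twice. Apart from $u_0$ and $u_k$, every vertex uses its own round and at least one charge. Each of the first $k-1$ stages uses at least $n'/2\ge n/10$ charges. This proves the bounds on $N$ and $k$. With equal message lengths, all pending members become due together, so no leaves are created.

*The procedures can always be carried out.* A pending member starts with excess at most $2\theta d$. Before attachment it loses at most $c_0d/8$ through its messages. It loses at most $m$ more through the fixing of guard rows. Its excess thus stays below $c_0d/4$.

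It remains to check that free rows do not run out. At every point of the construction, the number of vertices is at most $10n\kappa/c_0\le n\kappa/\theta\le m/10$. For any party, consider

$$\operatorname{def}+\theta d\cdot\#\{\text{fixed rows that are neither vertices nor attached rows}\}.$$

This quantity starts at no more than $1$, and restoring does not increase it.

- For a member, it rises by at most $B$ through messages, by at most $m$ through the fixing of guard rows, and by at most $m+3$ per attachment. A member has at most one attachment per vertex.
- For the guard, it rises by at most $2B$ through messages and their cleanings, and by at most $4$ per vertex.

By (10), it never exceeds $2B+m^2\le3nd\kappa$. Since the deficiency is nonnegative, each party has at most $3n\kappa/\theta+n\kappa/\theta<m/2$ fixed rows. A free guard row and a pair of free member rows are therefore always available. ∎

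### B.4 The bound

**Theorem 2.** *Let $n\ge3$, $\kappa\ge2$, $\varepsilon\le1/(2\kappa)$ and $d\ge Cn^3\kappa^{15}$. Every deterministic $R$-round protocol that returns an $\varepsilon$-solution on all inputs satisfying Assumption 1 has cost*

$$B\ge c\,d\Big(n+\sqrt{n\kappa}+\frac{n\kappa}R\Big).$$

*If all clients send equally long messages in each round, then $B\ge c\,nd\sqrt\kappa$.*

**Proof.** We first show that $B>c_0nd/8$. Suppose not. Consider the inputs $f_i(x)=\frac\mu2\|x\|^2-G\langle a_i,x\rangle$ with $a_i\in\Omega$, for which $x^\star=G\bar a/\mu$. Choose the most common message at every step. At least $7n/8$ clients send at most $c_0d$ bits, so their sets of consistent vectors have measure at least $2^{-c_0d}$.

By Lemma 7 and a union bound, some $u\in\Omega$ has the following property: each of these sets contains a vector whose inner product with $u$ is $\frac12$, and one whose inner product with $-u$ is $\frac12$. This gives two inputs with the same transcript whose solutions are at least $\frac78G/\mu$ apart. That contradicts $\varepsilon\le\frac14$.

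If $B>nd\kappa$, both claims hold. Otherwise, apply Lemma 6. Since $G=L$, correctness gives $\|\hat x-x^\star\|\le\varepsilon\kappa\le\frac12$, and hence $\|\hat x\|\le\kappa+\frac12$. If $Nk\le\kappa/10^6$, then $\kappa\ge10^6$ and

$$\langle u_k,x^\star\rangle\le\eta\big(\kappa+\tfrac12\big)+\tfrac12<0.9,$$

contrary to Lemma 3. Therefore $Nk>\kappa/10^6$.

Since $B>c_0nd/8$, Lemma 6 gives $k=O(B/(nd))$ and $N=O(\min\{R,B/d\})$. Consequently,

$$\frac B{nd}\cdot\min\Big\{R,\frac Bd\Big\}=\Omega(\kappa).$$

This implies both $B=\Omega(nd\kappa/R)$ and $B=\Omega(d\sqrt{n\kappa})$. With equal message lengths we have $N=k+1$, so $k=\Omega(\sqrt\kappa)$ and $B=\Omega(nd\sqrt\kappa)$. ∎

**Proof of Corollary 1.** The lower bound is Theorem 2. For the upper bound, put

$$s=\min\Big\{\kappa,\frac R{C\log(1/\varepsilon)}\Big\}\ge\sqrt\kappa,\qquad b=\Big\lceil\frac{n\kappa}{s^2}\Big\rceil\le n .$$

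Then $n/b\le s^2/\kappa\le s$ and $\sqrt{n\kappa/b}\le s$. For $C$ large enough, EF21-GP therefore uses at most $R$ rounds. Moreover,

$$\sqrt{nb\kappa}\le\sqrt{n\kappa}+\frac{n\kappa}s\le\sqrt{n\kappa}+n+\frac{Cn\kappa\log(1/\varepsilon)}R .$$

Since $d\ge n$, Theorem 1 gives the stated cost. ∎

## Appendix C. Useful Lemmas

We use the following theorem of Frankl and Rödl (1987). For every $\lambda\in(0,\frac14)$ there is $\nu>0$ with this property: if $l$ is an integer with $\lambda d\le l\le(\frac12-\lambda)d$, and two families $\mathcal F,\mathcal F'$ of subsets of $[d]$ satisfy $|F\cap F'|\ne l$ for all $F\in\mathcal F$ and $F'\in\mathcal F'$, then $|\mathcal F||\mathcal F'|\le(4-\nu)^d$.

**Lemma 7.** *There is $c_0\in(0,1)$ such that the following holds for all sufficiently large $d$ divisible by 8. If $P\subseteq\Omega$ has $\gamma(P)\ge2^{-c_0d}$, then all $u\in\Omega$ outside a set of measure at most $2^{-c_0d}$ satisfy $\langle a,u\rangle=\frac12$ for some $a\in P$.*

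**Proof.** Identify a vector with the set of its positive coordinates. Two vectors of $\Omega$ have inner product $\frac12$ exactly when these sets share $3d/8$ elements. Let $P'$ be the set of exceptional $u$. The theorem with $\lambda=1/10$, together with $|\Omega|\ge2^d/(d+1)$, gives

$$\gamma(P)\gamma(P')\le(d+1)^2(1-\nu/4)^d .$$

For a sufficiently small $c_0$ and all large $d$, the right-hand side is at most $2^{-2c_0d}$. ∎

**Lemma 8 (Standard facts).**

*(a) A ball of radius $r$ in $\mathbb R^d$ has a $\tau$-net with at most $(1+2r/\tau)^d$ points.*

*(b) For every unit vector $v$ and every $s>0$, we have $\gamma\{a:|\langle a,v\rangle|>s\}\le2(d+1)e^{-s^2d/2}$.*

**Proof.** Part (a) is the volume bound for a maximal $\tau$-separated set. For (b), apply Hoeffding's inequality to independent signs. Then condition on the signs being balanced, an event of probability at least $1/(d+1)$. ∎
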